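# EXACT ASYMPTOTICS OF THE PENALIZATION ERROR FOR OBSTACLE PROBLEMS WITH CONTINUOUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading term of the penalization error in the obstacle problem for the Laplacian, in any dimension. The sum of the load and the Laplacian of the obstacle is assumed bounded and continuous. Neither regularity of the free boundary nor strict complementarity is required. Off the contact set, the leading term is the integral of an explicit boundary layer constant over the regular free boundary points with respect to harmonic measure. Singular points contribute nothing. For convex $C^1$ penalties, the path-derivative extrapolation of Meyer, Rademacher and Wollner, applied to the state equation, is asymptotically exact in $L^r$, $r<\infty$. We then consider distributed optimal control in dimension at most three, with continuous data and an obstacle that is inactive on the boundary. At a strict local minimizer, their estimator for the error in the objective is correct up to $o(1/\gamma)$, where $\gamma$ is the penalty parameter, in two cases: if the singular set has capacity zero, or if quadratic growth holds and the adjoint state is nonzero quasi-everywhere on the singular set.

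**Key words.** obstacle problem, penalization, regularization error, asymptotic exactness, singular free boundary, optimal control

**AMS subject classifications.** 35R35, 49J40, 65K15

## 1. Introduction.

The subject of this paper is the error made when the obstacle problem is replaced by the penalized equation
$$-\Delta u_\gamma=q+\beta\big(\gamma(\psi-u_\gamma)\big).$$
An adaptive method that balances this error against the discretization error needs its actual size, and not only an upper bound. We identify its leading term and show that it can be computed from the penalized solution.

For bounded data, the bound $\|u-u_\gamma\|_{L^\infty}\le C/\gamma$ is classical, see [14, 6], and [5] for a posteriori bounds. The leading term has been studied in one space dimension. Dupuis and Wang [4] obtain it for an explicitly solvable stopping problem. Howison, Reisinger and Witte [7] derive it for American options by formal matched asymptotics. For $\beta(t)=t^+$, they find a layer of width $\gamma^{-1/2}$ across which the error drops by the factor $1/2$, and they propose extrapolation on this basis. Such a computation presupposes a smooth interface. But the free boundary can contain a Cantor set of singular points even for smooth obstacles [16], and for continuous data even its regular part need not be $C^1$ [2].

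For optimal control, penalization has been analyzed in [9, 17, 1], among others. Meyer, Rademacher and Wollner [10] proposed the approximation $u\approx u_\gamma+\gamma\dot u_\gamma$, where the dot denotes $\partial_\gamma$, and derived from it an estimator $\eta_\gamma$ for the error in the objective. It performs very well in their experiments. As they point out, its derivation is heuristic, and the differentiability of the path rests on a sign condition that cannot be verified in general.

Our main result, Theorem 5.1, assumes only that $f=q+\Delta\psi$ is bounded and continuous. For $\beta(t)=(t^+)^m$, $m\ge1$, it states that
$$\gamma\,(u-u_\gamma)(x)\to\begin{cases}|f(x)|^{1/m}&\text{a.e. on the contact set},\\[2pt] \dfrac{m}{m+1}\displaystyle\int_{\mathcal R}|f|^{1/m}\,d\omega^x&\text{off the contact set}.\end{cases}$$
Here $\omega^x$ is the harmonic measure of the noncontact set and $\mathcal R$ is the set of regular free boundary points. Singular points may carry harmonic measure, but they receive the boundary value zero. For $m>1$, the function $\gamma^2\dot u_\gamma$ has the same limit. To our knowledge, the existence of either limit was not known for general free boundaries, even with smooth data.

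Our second result, Theorem 6.2, concerns distributed control for $d\le3$, with continuous data and $\psi<0$ on $\partial\Omega$. At a strict local minimizer, both the error in the objective and $\eta_\gamma$ equal $\mathcal C/\gamma+o(1/\gamma)$ with an explicit $\mathcal C$. Thus the effectivity index tends to one if $\mathcal C\neq0$. We assume either that the singular set has capacity zero, or that quadratic growth holds together with strict complementarity on the singular set. Biactive sets of positive measure are allowed, and the penalized minimizers need not be unique or depend continuously on $\gamma$.

Section 2 fixes the setting and Section 3 collects the tools. Section 4 analyzes the boundary layer. The two theorems are proved in Sections 5 and 6. Section 7 gives examples which show the role of the hypotheses, and Section 8 lists what remains open.

## 2. Setting and standing assumptions.

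Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain. The obstacle satisfies $\psi\in H^1(\Omega)\cap C(\bar\Omega)$, $\psi\le0$ on $\partial\Omega$ and $\Delta\psi\in L^\infty(\Omega)$. With $K=\{v\in H_0^1(\Omega):v\ge\psi\}$, let $u=S(q)$ solve
$$u\in K,\qquad(\nabla u,\nabla(v-u))\ge(q,v-u)\quad\forall\,v\in K.\tag{2.1}$$
The penalty function $\beta:\mathbb R\to\mathbb R$ is convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. By $u_\gamma=S_\gamma(q)\in H_0^1(\Omega)$ we denote the solution of
$$-\Delta u_\gamma=q+\beta\big(\gamma(\psi-u_\gamma)\big).\tag{2.2}$$
The choice in [10] is $\beta(t)=(t^+)^3$, where $t^\pm=\max(\pm t,0)$. Let $b$ be the inverse of $\beta|_{[0,\infty)}$ and put
$$\kappa(a)=\frac1a\int_0^ab(s)\,ds\quad(a>0),\qquad\kappa(0)=0.\tag{2.3}$$

For $q\in L^\infty(\Omega)$, both $u$ and $u_\gamma$ belong to $C(\bar\Omega)\cap W^{2,r}_{\rm loc}(\Omega)$ for all $r<\infty$, cf. [8]. We write
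$$f=q+\Delta\psi,\qquad y=u-\psi,\qquad y_\gamma=u_\gamma-\psi,$$
and introduce the subsets $D=\{y>0\}$, $\Lambda=\{y=0\}$ and $\Gamma=\Lambda\setminus\operatorname{int}\Lambda$ of $\Omega$. Then
$$-\Delta y=f+\lambda,\quad\lambda=-f\,1_\Lambda\ge0,\qquad-\Delta y_\gamma=f+\lambda_\gamma,\quad\lambda_\gamma=\beta(t_\gamma),\quad t_\gamma=\gamma\,y_\gamma^-.$$

We use the rescalings $y_{\xi,\rho}(x)=\rho^{-2}y(\xi+\rho x)$. A *blow-up* at $\xi$ is a locally uniform limit of $y_{\xi,\rho_j}$ for some $\rho_j\to0$. Given $a>0$, a *half-space solution* is a function $\frac a2((x\cdot e)^+)^2$ with $|e|=1$.

Suppose that $f$ has a representative for which every point is a Lebesgue point, for instance a continuous one. We then split $\Lambda$ into four sets:

- the strictly active interior $\mathcal I=\{\xi\in\operatorname{int}\Lambda:f(\xi)<0\}$;
- the *regular* set $\mathcal R$ of all $\xi\in\Gamma$ with $a=-f(\xi)>0$ at which some blow-up is a half-space solution;
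- the *singular* set $\Sigma=\{\xi\in\Gamma\setminus\mathcal R:f(\xi)<0\}$;
- the *degenerate* set $\Lambda_0=\{\xi\in\Lambda:f(\xi)\ge0\}$.

No point of $\mathcal R$ is a density point of $\Lambda$, so $\mathcal R$ has Lebesgue measure zero.

## 3. Penalization and blow-ups: Known and preliminary results.

The scaled error and, if $\beta\in C^1(\mathbb R)$, the scaled path derivative are
$$w_\gamma=\gamma(u-u_\gamma),\qquad v_\gamma=\gamma^2\dot u_\gamma.$$
For fixed $q$, the derivative exists by the implicit function theorem, and $v_\gamma\in H_0^1(\Omega)$ solves
$$-\Delta v_\gamma+c_\gamma v_\gamma=c_\gamma t_\gamma,\qquad c_\gamma=\gamma\beta'(t_\gamma).\tag{3.1}$$

LEMMA 3.1. *Let $q\in L^\infty(\Omega)$, and let $M>0$ satisfy $\beta(M)\ge\|f\|_{L^\infty}$. Let $0<\delta\le M$ and $\varepsilon=\gamma^{-1/2}$.*

1. *We have $0\le t_\gamma\le w_\gamma\le M$. Moreover, $t_\gamma=w_\gamma$ on $\Lambda$, and $t_\gamma=0$ where $y\ge M/\gamma$.*
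2. *There is $\theta\in(0,\frac12)$, depending only on $\delta,M,\beta,d$, such that $t_\gamma(x)\ge\delta$ and $B_{2\varepsilon}(x)\subset\Omega$ imply $t_\gamma\ge\delta/2$ in $B_{\theta\varepsilon}(x)$.*
3. *If $\beta\in C^1$, then $0\le v_\gamma\le M$ and $v_\gamma\le\delta+C_\delta w_\gamma$, with $C_\delta$ independent of $\gamma$.*

*Proof.* The functions $u-M/\gamma$ and $u$ are a subsolution and a supersolution of (2.2). Together with $t_\gamma=(w_\gamma-\gamma y)^+$, this gives the first assertion.

The function $\gamma y_\gamma(x+\varepsilon\,\cdot)$ is at least $-M$, is negative at the origin, and has Laplacian bounded by $2\beta(M)$. Harnack's inequality and interior estimates bound it in $C^1(B_1)$. This gives the second assertion.

The bounds $0\le v_\gamma\le M$ follow from (3.1). Since $\beta'(0)=0$, convexity yields $t\beta'(t)>\beta(t)$ for $t>0$. Let $C_\delta$ be the maximum of $t\beta'/(t\beta'-\beta)$ on $[\delta,M]$. We have
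$$(-\Delta+c_\gamma)w_\gamma=\gamma\big(\lambda-\beta(t_\gamma)+\beta'(t_\gamma)w_\gamma\big)\ge\gamma\big(t_\gamma\beta'(t_\gamma)-\beta(t_\gamma)\big).$$
Hence $\delta+C_\delta w_\gamma$ is a supersolution of (3.1). □

A *global solution* is a function $Y\ge0$ with $\Delta Y=a1_{\{Y>0\}}$ in $\mathbb R^d$, where $a>0$ is constant. The Weiss energy is
$$\mathcal E(Y,\xi,\rho)=\int_{B_1}\big(|\nabla Y_{\xi,\rho}|^2+2aY_{\xi,\rho}\big)-2\int_{\partial B_1}Y_{\xi,\rho}^2 .$$
Let $e_0>0$ be its value at $\xi=0$ for half-space solutions. We use two classical facts, see [3, 18] and [15, Chapter 3].

**(F1)** Let $Y_k\ge0$ solve $\Delta Y_k=a_k1_{\{Y_k>0\}}$ in balls exhausting $\mathbb R^d$, with $Y_k(0)$ bounded. Suppose that $a_k\to a$ in $L^1_{\rm loc}$ and that, on each compact set, $0<c\le a_k\le C$ for large $k$. Then a subsequence converges in $C^1_{\rm loc}$ to a global solution. The nondegeneracy bound $\sup_{B_\rho(x)}Y_k\ge c\rho^2/(2d)$ holds for $x\in\overline{\{Y_k>0\}}$, so limits of free boundary points are free boundary points.

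**(F2)** Let $Y$ be a global solution with $0\in\partial\{Y>0\}$. Then $\mathcal E(Y,0,\cdot)$ is nondecreasing, and its limits at $0$ and $\infty$ lie in $\{e_0,2e_0\}$. If it is identically $e_0$, then $Y$ is a half-space solution. If it is identically $2e_0$, then $Y$ is a homogeneous quadratic polynomial.

LEMMA 3.2. *Let $\xi\in\Sigma$ and $f\le-c<0$ near $\xi$. Then every blow-up at $\xi$ is a nonzero homogeneous quadratic polynomial.*

*Proof.* By (F1), a blow-up $Y$ is a global solution with $0\in\partial\{Y>0\}$. Blow-ups of $Y$ at $0$ are blow-ups of $y$ at $\xi$ by a diagonal argument, so none of them is a half-space solution. Hence $\mathcal E(Y,0,0+)=2e_0$, and (F2) applies. □

LEMMA 3.3.

1. *Let $Z$ be bounded, Lipschitz and subharmonic in $\mathbb R^d$, and let $L$ be an affine subspace of codimension at most two. Then there are $x_j\in L$ with $Z(x_j+\cdot)\to\sup Z$ locally uniformly.*
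2. *Let $0\le c\in L^\infty(\mathbb R^d)$ with $c\ge c_0>0$ on a half-space. Then every bounded solution of $\Delta Z=cZ$ in $\mathbb R^d$ vanishes.*

*Proof.* We may assume $0\in L$. The function $x\mapsto\sup_{x'\in L}Z(x+x')$ is bounded, continuous and subharmonic. It depends on at most two variables, so it is constant. Thus there are $x_j\in L$ with $Z(x_j)\to\sup Z$. Every limit of the translates is constant by the strong maximum principle.

For the second assertion, apply the first to $|Z|$, which satisfies $\Delta|Z|\ge c|Z|$, with a hyperplane $L$ in the interior of the half-space. In the limit, $0\ge c_0\sup|Z|$. □

## 4. The boundary layer.

For the sake of the control problem, we let the load vary with $\gamma$. Let $\gamma_k\to\infty$ and $\varepsilon_k=\gamma_k^{-1/2}$. Let $q_k$ be bounded in $L^\infty(\Omega)$ with $q_k\to q$ in $L^2(\Omega)$. The symbols $f_k,y_k,t_k,\lambda_k,w_k,v_k,c_k$ refer to the data $(q_k,\gamma_k)$, with a common constant $M$. The unpenalized gaps $\hat y_k=S(q_k)-\psi$ converge to $y$ in $C^1_{\rm loc}(\Omega)$.

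We assume that every point is a Lebesgue point of $f=q+\Delta\psi$, and the sets of Section 2 refer to $q$. We will use the condition
$$\lim_{\rho\to0}\,\limsup_{k\to\infty}\|f_k-f(\xi)\|_{L^\infty(B_\rho(\xi))}=0.\tag{4.1}$$

The first lemma is a version of the stability of regular points, cf. [3, 2]. Its proof is given in Appendix A.

LEMMA 4.1. *Let $\xi\in\mathcal R$ satisfy (4.1). Let $x_k\to\xi$, $\rho_k\to0$ and $\hat y_k(x_k)\le C\rho_k^2$. Then a subsequence of $(\hat y_k)_{x_k,\rho_k}$ converges locally uniformly to zero or to a translate of a half-space solution. If the $x_k$ are free boundary points of $\hat y_k$, the limit is a half-space solution.*

COROLLARY 4.2. *If $f$ is continuous at $\xi\in\mathcal R$, then all points of $\Lambda$ near $\xi$ belong to $\mathcal I\cup\mathcal R$.*

*Proof.* Near $\xi$ we have $f\le-c<0$. Suppose that $\Sigma\ni x_k\to\xi$. By Lemma 3.2, there are $\rho_k\to0$ such that $y_{x_k,\rho_k}$ is within $1/k$ of a quadratic polynomial on $B_1$. This contradicts Lemma 4.1 with $q_k=q$. □

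LEMMA 4.3. *Let $\xi\in\Omega$ satisfy $\lim_{\rho\to0}\limsup_k\|f_k^-\|_{L^\infty(B_\rho(\xi))}=0$. Then $t_k(x_k)\to0$ whenever $x_k\to\xi$.*

*Proof.* Suppose that $t_k(x_k)\ge\delta>0$ along a subsequence. Put $Y_k=\gamma_ky_k(x_k+\varepsilon_k\,\cdot)\ge-M$ and $h=\beta(\delta)/(4d)$. On the ball $h|x|^2\le M$, the function $Y_k+h|x|^2$ attains its minimum at an interior point where $Y_k\le-\delta$. For large $k$, its Laplacian $-f_k-\beta(-Y_k)+2dh$ is strictly negative near that point. This contradicts the minimum principle. □

We now construct the profile of the layer. For $a>0$, let
$$\Phi(z)=\int_{-b(a)}^z\big(a-\beta(-s)\big)\,ds.$$
This function is positive for $z>-b(a)$ and comparable to $(z+b(a))^2$ near $-b(a)$. For $z\ge0$, it equals $a(z+\kappa(a))$. Hence $U'=\sqrt{2\Phi(U)}$ has an increasing solution on $\mathbb R$ for which $U+b(a)$ and $U'$ decay exponentially at $-\infty$. After a translation,
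$$U''=a-\beta(-U),\qquad U(s)=\tfrac a2(s^+)^2-\kappa(a)\quad\text{wherever }U(s)\ge0.\tag{4.2}$$
If $\beta\in C^1$, then $V=\frac s2U'-U$ is bounded, and differentiation gives
$$V''=\beta'(-U)\,(V-U^-),\qquad V=\kappa(a)\quad\text{wherever }U\ge0.\tag{4.3}$$

If $\beta\in C^1$, we also consider, for bounded $\chi,\phi\in C(\Omega)$, the solutions $z_k\in H_0^1(\Omega)$ of
$$-\Delta z_k+c_kz_k=c_k(\chi t_k-\phi).\tag{4.4}$$
They are uniformly bounded by the maximum principle. The choice $\chi=1$, $\phi=0$ gives $v_k$.

PROPOSITION 4.4. *Let $\xi\in\mathcal I\cup\mathcal R$ satisfy (4.1), and put $a=-f(\xi)$. Let $x_k\to\xi$ with $\gamma_k\hat y_k(x_k)\le M$. Then the following holds, where the claims on $z_k$ assume $\beta\in C^1$.*

1. *If $\xi\in\mathcal I$, then $w_k(x_k)\to b(a)$ and $z_k(x_k)\to\chi(\xi)b(a)-\phi(\xi)$.*
2. *If $\gamma_k\hat y_k(x_k)=M$ for all $k$, then $w_k(x_k)\to\kappa(a)$ and $z_k(x_k)\to\chi(\xi)\kappa(a)-\phi(\xi)$.*
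3. *If $\chi(\xi)=\phi(\xi)=0$, then $z_k(x_k)\to0$.*

*Proof.* It suffices to identify limits along subsequences. We may assume that $(\hat y_k)_{x_k,\varepsilon_k}\to\hat Y$ and $(y_k)_{x_k,\varepsilon_k}\to Y$ locally uniformly, where
$$\Delta Y=a-\beta(-Y),\qquad0\le\hat Y-Y\le M.$$
If $\xi\in\mathcal I$, nondegeneracy shows that $\hat y_k$ vanishes in a fixed neighborhood of $\xi$ for large $k$, so $\hat Y=0$. If $\xi\in\mathcal R$, Lemma 4.1 gives $\hat Y=0$ or $\hat Y=\frac a2(s^+)^2$ with $s=x\cdot e-s_0$. Put
$$(Y^*,V^*)=(-b(a),b(a))\quad\text{if }\hat Y=0,\qquad(Y^*,V^*)=(U(s),V(s))\quad\text{otherwise}.$$
The difference $Y-Y^*$ is bounded and solves $\Delta(Y-Y^*)=c\,(Y-Y^*)$, where $c\ge0$ is a bounded difference quotient of $\beta$. By convexity, $c\ge c_0>0$ on $\{Y^*\le-b(a)/2\}$, and this set contains a half-space. Lemma 3.3 gives $Y=Y^*$.

Similarly, $z_k(x_k+\varepsilon_k\,\cdot)$ converges along a subsequence to a bounded solution of
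$$\Delta Z=\beta'(-Y^*)\big(Z-\chi(\xi)(Y^*)^-+\phi(\xi)\big).$$
By (4.3) and Lemma 3.3, $Z=\chi(\xi)V^*-\phi(\xi)$.

All claims follow by evaluation at the origin. In the second case, $\hat Y(0)=M>0$ and therefore $Y^*(0)\ge0$, so the explicit values in (4.2) and (4.3) apply. □

## 5. Expansion and estimation of the error in the state.

For $x\in D$, let $X_t$ be Brownian motion with generator $\Delta$ started at $x$, and let $\tau$ be its exit time from $D$. The harmonic measure $\omega^x$ is the law of $X_\tau$. It is carried by $\Gamma\cup\partial\Omega$.

THEOREM 5.1. *Let $f=q+\Delta\psi$ be bounded and continuous in $\Omega$. Define*
$$w=b(f^-)\quad\text{on }\Lambda,\qquad w(x)=\int_{\mathcal R}\kappa(-f)\,d\omega^x\quad\text{for }x\in D.\tag{5.1}$$
*Then $\gamma(u-u_\gamma)\to w$ as $\gamma\to\infty$, locally uniformly in $D$ and in $L^r(\Omega)$ for all $r<\infty$. If $\beta\in C^1$, then also $\gamma^2\dot u_\gamma\to w$ in the same sense.*

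We use Section 4 with $q_k=q$ and an arbitrary increasing sequence $\gamma_k\to\infty$. Condition (4.1) then holds everywhere.

The main difficulty is the singular set. Its blow-ups need not be unique, and it may be approached by regular points at which $w_k$ is of order one. We therefore prove convergence in harmonic measure.

LEMMA 5.2. *Under the assumptions of Theorem 5.1, $\int_\Sigma w_k\,d\omega^x\to0$ for every $x\in D$.*

*Proof.* Write $\omega=\omega^x$. Let $g\ge0$ be the Green function of $D$ with pole $x$, extended by zero, so that $\int g\varphi=\mathbb E\int_0^\tau\varphi(X_t)\,dt$. Dynkin's formula gives $\Delta g=\omega-\delta_x$ in $\Omega$. In particular, $g$ has a subharmonic representative away from $x$. Since $\Delta w_k=\gamma_k\lambda_k$ in $D$, the same formula gives
$$\gamma_k\int_\Omega g\,\lambda_k=\mathbb E\,w_k(X_\tau)-w_k(x)\le M.\tag{5.2}$$

For each $\xi\in\Sigma$, the distance in $L^\infty(B_1)$ from $y_{\xi,\rho}$ to the homogeneous quadratic polynomials tends to zero with $\rho$, by Lemma 3.2. Fix a small $\delta>0$. By Egorov's theorem, this convergence is uniform on a compact set $Q\subset\Sigma$ with $\omega(\Sigma\setminus Q)\le\delta$. It suffices to prove
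$$\omega(E_k)\to0,\qquad E_k=\{\xi\in Q:w_k(\xi)\ge\delta\}.$$
Take $\theta$ from Lemma 3.1 and put $\rho_k=\theta\varepsilon_k/4$. We claim that for every $h>0$ and all large $k$,
$$\omega(B_{\rho_k}(\xi))\le h\,\gamma_k\int_{B_{4\rho_k}(\xi)}g\qquad\forall\,\xi\in E_k.\tag{5.3}$$
Suppose that (5.3) fails at points $\xi_k\in E_k$ along a subsequence. By (F1) and the choice of $Q$, we may assume that $\xi_k$ converges in $Q$ and that $y_{\xi_k,\varepsilon_k}\to P$, where $P\ge0$ is a nonzero homogeneous quadratic polynomial with $\Delta P=-\lim f(\xi_k)$. We may also assume that $w_k(\xi_k+\varepsilon_k\,\cdot)\to W$ locally uniformly. Then
$$\Delta W=\beta(W-P),\qquad0\le W\le M,\qquad W(0)\ge\delta.$$
Consider the linear subspace $L=\{P=0\}$.

*Case 1: $L$ has codimension at most two.* Translations along $L$ preserve the equation for $W$. By Lemma 3.3, the constant $\sup W$ also solves it. At the origin, this gives $\beta(\sup W)=0$, which contradicts $W(0)\ge\delta$.

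*Case 2: $L$ has codimension at least three.* Multiply a fixed cutoff function by a cutoff at a small scale $\ell$ in three directions normal to $L$. This gives $0\le\zeta\in C_c^\infty(B_2)$ with $\zeta=1$ near $L\cap\bar B_1$ and $\|\Delta\zeta\|_{L^1}\le C\ell$. Since $P>0$ off $L$, the function $\zeta_k=\zeta((\cdot-\xi_k)/\rho_k)$ equals one on $\Lambda\cap B_{\rho_k}(\xi_k)$ for large $k$. Using that $g$ is subharmonic, we obtain
$$\omega(B_{\rho_k}(\xi_k))\le\int g\,\Delta\zeta_k\le C\ell\rho_k^{d-2}\sup_{B_{2\rho_k}(\xi_k)}g\le C\ell\,\theta^{-2}\gamma_k\int_{B_{4\rho_k}(\xi_k)}g.$$
For small $\ell$, this contradicts the choice of $\xi_k$. Thus (5.3) holds.

Now sum (5.3) over a maximal $\rho_k$-separated subset of $E_k$. The balls of radius $4\rho_k$ have bounded overlap, and $\lambda_k\ge\beta(\delta/2)$ on them by Lemma 3.1. With (5.2), we find $\limsup_k\omega(E_k)\le ChM/\beta(\delta/2)$. Since $h$ was arbitrary, the lemma follows. □

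*Proof of Theorem 5.1.* The functions $w_k$ and $v_k$ are uniformly bounded, and they are harmonic in $\{y>M/\gamma_k\}$. It is therefore enough to prove pointwise convergence a.e. on $\Lambda$ and everywhere in $D$.

*Convergence on the contact set.* On $\mathcal I$, use Proposition 4.4(1). On $\Lambda_0$, Lemma 4.3 gives $w_k=t_k\to0$, and then $v_k\to0$ by Lemma 3.1(3). By Lemma 3.2, no point of $\Sigma$ is a density point of $\Lambda$. So $\mathcal R\cup\Sigma$ is a null set.

*Convergence off the contact set.* Fix $x\in D$ and let $k$ be so large that $y(x)>M/\gamma_k$. Let $\tau_k$ be the exit time of $X$ from $\{y>M/\gamma_k\}\subset\Omega$. Then $\tau_k\uparrow\tau$ and
$$w_k(x)=\mathbb E\,w_k(X_{\tau_k}),\qquad v_k(x)=\mathbb E\,v_k(X_{\tau_k}).\tag{5.4}$$
On the event $\{X_\tau\in\mathcal R\}$, we have $\gamma_ky(X_{\tau_k})=M$ and $X_{\tau_k}\to X_\tau$. By Proposition 4.4(2), both integrands in (5.4) converge on this event to $\kappa(-f(X_\tau))$. Its contribution therefore tends to $w(x)$.

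Let $A=\{X_\tau\notin\mathcal R\}$ and $\vartheta_k=\mathbb P(A\mid\mathcal F_{\tau_k})$, where $\mathcal F_t$ is the Brownian filtration. Since $X_\tau=\lim X_{\tau_k}$, martingale convergence gives $\vartheta_k\to1_A$ in $L^1$. As $\Delta w_k\ge0$ in $D$, we have $w_k(X_{\tau_k})\le\mathbb E[w_k(X_\tau)\mid\mathcal F_{\tau_k}]$. Hence
$$\mathbb E\big[1_Aw_k(X_{\tau_k})\big]=\mathbb E\big[\vartheta_kw_k(X_{\tau_k})\big]\le\mathbb E\big[\vartheta_kw_k(X_\tau)\big]=\int_{\Sigma\cup\Lambda_0}w_k\,d\omega^x+o(1),$$
where we used $w_k=0$ on $\partial\Omega$. The right-hand side tends to zero by Lemmas 5.2 and 4.3 and dominated convergence. By Lemma 3.1(3), also $\mathbb E[1_Av_k(X_{\tau_k})]\to0$. □

COROLLARY 5.3. *Under the assumptions of Theorem 5.1, $\|u-(2u_{2\gamma}-u_\gamma)\|_{L^r}=o(1/\gamma)$ for $r<\infty$. If $\beta\in C^1$, then either $u_\gamma=u$ for all $\gamma$, or*
$$\frac{\|u-(u_\gamma+\gamma\dot u_\gamma)\|_{L^r}}{\|u-u_\gamma\|_{L^r}}\to0\qquad\text{and}\qquad\frac{\|\gamma\dot u_\gamma\|_{L^r}}{\|u-u_\gamma\|_{L^r}}\to1.$$

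*Proof.* If $\lambda=0$, then $u_\gamma=u$. Otherwise $w\ne0$, since $w=b(\lambda)$ a.e. on $\Lambda$. The claims now follow from Theorem 5.1. □

## 6. A posteriori estimation of the error in the objective.

Let $J(q,u)=j(u)+\frac\alpha2\|q-q_d\|_{L^2}^2$ with $\alpha>0$. We consider the problems
$$\min_{q\in L^2(\Omega)}F(q)=J(q,S(q)),\qquad\min_{q\in L^2(\Omega)}F_\gamma(q)=J(q,S_\gamma(q)).$$
A fixed volume force can be absorbed into $q_d$.

ASSUMPTION 1.

1. *$d\le3$, $\beta\in C^1$, and $\psi<0$ on $\partial\Omega$.*
2. *The function $f_d=q_d+\Delta\psi$ is bounded and continuous in $\Omega$.*
3. *$j\in C^1(L^2(\Omega))$, and $\nabla j$ maps bounded subsets of $L^\infty(\Omega)$ to bounded subsets of $L^\infty(\Omega)$.*

Assumption 1 holds throughout this section. Let $\bar q$ be a strict local minimizer of $F$, that is, the only minimizer in a closed ball $\mathcal B\subset L^2(\Omega)$ around it. Put $\bar u=S(\bar q)$. Let $q_\gamma$ be any minimizer of $F_\gamma$ on $\mathcal B$, and now write $u_\gamma=S_\gamma(q_\gamma)$.

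The maps $S_\gamma:H^{-1}\to H_0^1$ are uniformly Lipschitz, and they converge pointwise to $S$ by Lemma 3.1 and density. The standard argument in [10, Theorem 3.4] thus gives $q_\gamma\to\bar q$ in $L^2(\Omega)$. For large $\gamma$, the control $q_\gamma$ is therefore interior to $\mathcal B$, and there is $p_\gamma\in H_0^1(\Omega)$ with
$$-\Delta p_\gamma+\mu_\gamma=\nabla j(u_\gamma),\qquad\mu_\gamma=c_\gamma p_\gamma,\qquad q_\gamma=q_d-p_\gamma/\alpha.\tag{6.1}$$
We put $\bar p=\alpha(q_d-\bar q)$ and $\bar\mu=\Delta\bar p+\nabla j(\bar u)$. The symbols $f,y,\lambda,\Lambda$ now refer to $\bar q$.

Capacity is the $H_0^1(\Omega)$-capacity, and q.e. means up to a set of capacity zero. We need one known optimality condition, which is part of strong stationarity [12, 13], cf. [10, (3.15a)]: at a local minimizer, $\bar p\in H_0^1(\Omega)$ and
$$\bar p\ge0\quad\text{q.e. on }\Lambda.\tag{6.2}$$

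The estimator in [10, (4.12)] is $\gamma(\langle\dot u_\gamma,\mu_\gamma\rangle+\langle\dot\lambda_\gamma,p_\gamma\rangle)$, with derivatives taken along the path of optimal solutions. Whenever these exist, $\dot\lambda_\gamma=\beta'(t_\gamma)(\psi-u_\gamma)-c_\gamma\dot u_\gamma$, and the terms with $\dot u_\gamma$ cancel. The estimator thus equals
$$\eta_\gamma:=\int_\Omega\mu_\gamma(\psi-u_\gamma)=\frac1\gamma\int_\Omega t_\gamma\mu_\gamma.\tag{6.3}$$
We take (6.3) as the definition, since it requires no path. For the cubic penalty, it reads $\eta_\gamma=3\int\lambda_\gamma p_\gamma$.

Below, $\gamma_k\to\infty$ is arbitrary, and $q_k,u_k,p_k,\mu_k$ belong to $\gamma_k$.

LEMMA 6.1.

1. *The functions $q_k$, $p_k$ and $\nabla j(u_k)$ are bounded in $L^\infty(\Omega)$. All $t_k$ and $\mu_k$ are supported in one compact set $\Omega_0\subset\Omega$.*
2. *There are constants $C_0,C$ such that, for all open $O\subset\Omega$,*
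$$\Delta|p_k|\ge|\mu_k|-C_0,\qquad\int_O|\mu_k|\le C\operatorname{cap}(O)^{1/2}.\tag{6.4}$$
*Moreover, $\mu_k\to\bar\mu$ weakly as measures, and $\operatorname{supp}\bar\mu\subset\Lambda$.*
3. *Every point is a Lebesgue point of the precise representative of $\bar p$, and hence of $f=f_d-\bar p/\alpha$. The functions $\bar p^\pm$ are upper semicontinuous, and*
$$\limsup_kp_k^\pm(x_k)\le\bar p^\pm(\xi)\quad\text{whenever }x_k\to\xi\in\Omega.\tag{6.5}$$
4. *At every $\xi\in\mathcal I\cup\mathcal R$, we have $\bar p(\xi)=0$, the function $f$ is continuous, and (4.1) holds. The sets $\mathcal I$ and $\mathcal G=D\cup\mathcal I\cup\mathcal R$ are open, and $\bar\mu=\nabla j(\bar u)\,dx$ on $\mathcal I$.*

*Proof.* Let $G$ be the inverse of $-\Delta$ with zero boundary values. By comparison, $Gq_k\le u_k\le G|q_k|+\|\psi\|_{L^\infty}$. As $d\le3$, this bounds $u_k$ in $L^\infty$. Hence $|\nabla j(u_k)|\le C_0$, and (6.1) bounds $p_k$ in $L^\infty\cap H_0^1$ and $q_k$ in $L^\infty$. Then $u_k\ge-C\,G1>\psi$ in a fixed neighborhood of $\partial\Omega$. This proves the first assertion, and Section 4 applies.

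Kato's inequality gives the first part of (6.4), and also $\Delta p_k^\pm\ge-C_0$. Thus $\int\zeta|\mu_k|\le C\|\nabla\zeta\|_{L^2}$ for $0\le\zeta\in H_0^1(\Omega)$. This yields the second part of (6.4) and an $L^1$-bound for $\mu_k$. The limit is identified by (6.1). On compact subsets of $D$, we have $c_k=0$ for large $k$, so $\operatorname{supp}\bar\mu\subset\Lambda$.

The functions $\bar p^\pm+C_0|x|^2/(2d)$ are bounded and subharmonic. Upper semicontinuity and the mean value inequality show that every point is a Lebesgue point of such a function. Moreover, $p_k^\pm(x_k)$ is at most its mean over $B_\rho(x_k)$ plus $C\rho^2$. Letting $k\to\infty$ and then $\rho\to0$ gives (6.5).

Since $\beta(t)\le t\beta'(t)$, we have $\int\lambda_k|p_k|\le M\gamma_k^{-1}\|\mu_k\|_{L^1}\to0$. As $\lambda_k\rightharpoonup\lambda$ and $p_k\to\bar p$ in $L^2$, it follows that $\lambda|\bar p|=0$ a.e. Let $\xi\in\mathcal I\cup\mathcal R$. For suitable $\rho_j\to0$, the functions
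$$\lambda(\xi+\rho_j\,\cdot)=-\Delta y_{\xi,\rho_j}-f(\xi+\rho_j\,\cdot)$$
converge weakly-$*$ to $-f(\xi)>0$ on a half-ball. Since $\xi$ is a Lebesgue point of $\bar p$, this forces $\bar p(\xi)=0$. Continuity of $f$ at $\xi$ and (4.1) now follow from the third assertion. Hence $\mathcal I$ is open, and $\mathcal G$ is open by Corollary 4.2. Finally, $\bar p=0$ on $\mathcal I$ gives the formula for $\bar\mu$. □

THEOREM 6.2. *Let Assumption 1 hold, let $\bar q$ be a strict local minimizer, and let $q_\gamma$ be as above. Suppose that one of the following conditions is satisfied:*

*(a) $\operatorname{cap}(\Sigma)=0$;*

*(b) $\bar p\ne0$ q.e. on $\Sigma$, and $F(q)\ge F(\bar q)+c\|q-\bar q\|_{L^2}^2$ near $\bar q$ for some $c>0$.*

*Then*
$$\lim_{\gamma\to\infty}\gamma\big(J(\bar q,\bar u)-J(q_\gamma,u_\gamma)\big)=\lim_{\gamma\to\infty}\gamma\,\eta_\gamma=\mathcal C,$$
*where*
$$\mathcal C=\int_{\mathcal I}b(-f)\,d\bar\mu+\int_{\mathcal R}\kappa(-f)\,d\bar\mu.\tag{6.6}$$
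*In particular, the effectivity index of $\eta_\gamma$ tends to one if $\mathcal C\ne0$.*

Quadratic growth is the usual hypothesis in the a priori analysis of this problem, cf. [11]. Neither (a) nor (b) restricts the degenerate set $\Lambda_0$. The proof rests on two lemmas. The first identifies the limit of $t_k\mu_k$ in $\mathcal G$.

LEMMA 6.3. *For every $\chi\in C_c(\mathcal G)$,*
$$\int_\Omega\chi\,t_k\mu_k\to\int_{\mathcal I}\chi\,b(-f)\,d\bar\mu+\int_{\mathcal R}\chi\,\kappa(-f)\,d\bar\mu.$$

*Proof.* Put $\phi=\chi\,\kappa(f_d^-)$, and recall that $f=f_d$ on $\mathcal I\cup\mathcal R$. Let $z_k$ solve (4.4). Testing (4.4) with $p_k$ and (6.1) with $z_k$ gives
$$\int\chi t_k\mu_k=\int\phi\,\mu_k+\int\nabla j(u_k)\,z_k.\tag{6.7}$$
Let $E_k=\operatorname{supp}\chi\cap\{\gamma_k\hat y_k\le M\}$. Outside $E_k$, the right-hand side of (4.4) vanishes, so $|z_k|$ is subharmonic there.

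At each point of $\partial E_k$, either $\gamma_k\hat y_k=M$ or $\chi=0$. Every limit of points $x_k\in\partial E_k$ lies in $\Lambda\cap\operatorname{supp}\chi\subset\mathcal I\cup\mathcal R$. By compactness and parts 2 and 3 of Proposition 4.4, $\sup_{\partial E_k}|z_k|\to0$. The maximum principle gives $\sup_{\Omega\setminus E_k}|z_k|\to0$.

Together with Proposition 4.4(1) and $|\mathcal R|=0$, this shows that $z_k\to(\chi\,b(-f)-\phi)1_{\mathcal I}$ a.e. We can now pass to the limit in (6.7), using $\bar\mu=\nabla j(\bar u)\,dx$ on $\mathcal I$. □

After passing to a subsequence, we may assume that $t_k|\mu_k|$ converges weakly to a measure $\pi$. By (6.4), $\pi$ vanishes on sets of capacity zero.

LEMMA 6.4. *If the growth condition in (b) holds, then $\pi(\{\bar p\ne0\})=0$.*

*Proof.* By Lemma 3.1, $|F-F_{\gamma_k}|\le C/\gamma_k$ at $q_k$ and at $\bar q$. Since $F_{\gamma_k}(q_k)\le F_{\gamma_k}(\bar q)$, the growth condition gives
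$$\|p_k-\bar p\|_{L^2}\le C\varepsilon_k.\tag{6.8}$$
Fix a small $\delta>0$. By quasi-continuity, there is an open set $O$ with $\operatorname{cap}(O)\le\delta^2$ such that the restriction of $\bar p$ to $\Omega\setminus O$ is continuous. Put
$$Q=\{x\in\Omega_0\setminus O:|\bar p(x)|\ge\delta\},\qquad E_k=Q\cap\{t_k\ge\delta\}.$$
We claim that
$$\int_{E_k}|\mu_k|\to0.\tag{6.9}$$
This suffices. Indeed, the set $O\cup\{|\bar p|>\delta\}$ is open, and (6.4) and (6.9) bound its $\pi$-measure by $C\delta$ with $C$ independent of $\delta$. We then let $\delta\to0$. In the rest of the proof, constants may depend on $\delta$.

*Uniform behavior of $\bar p$ on $Q$.* The function $|\bar p|$ is upper semicontinuous, and its restriction to the compact set $Q$ is continuous. Hence $\sup_{B_\rho(x)}|\bar p|\le|\bar p(x)|+o(1)$ as $\rho\to0$, uniformly in $x\in Q$. Its mean over $B_\rho(x)$ is at least $|\bar p(x)|-C\rho^2$. Therefore
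$$\iota(\rho):=\sup_{x\in Q}\frac1{|B_\rho|}\int_{B_\rho(x)}\big||\bar p|-|\bar p(x)|\big|\to0.$$
Testing the nonnegative measure $\sigma=\Delta|\bar p|+C_0$ with a cutoff function gives
$$\sigma(B_\rho(x))\le C\rho^{d-2}\big(\iota(2\rho)+\rho^2\big)\qquad\forall\,x\in Q.\tag{6.10}$$

*Counting the points of penetration.* Fix $R\ge1$ and put $\rho=R\varepsilon_k$. Let $x_1,\dots,x_n$ be a maximal $\rho$-separated subset of $E_k$. With $\theta$ from Lemma 3.1, the balls $B^i=B_{\theta\varepsilon_k}(x_i)$ are disjoint, and $|\mu_k|\ge\gamma_k\beta'(\delta/2)|p_k|$ on them. Test the first inequality in (6.4) with a cutoff function on $B^i$. Its Laplacian has mean zero and is bounded by $C\gamma_k$, so we obtain
$$\delta\le|\bar p(x_i)|\le\frac C{|B^i|}\int_{B^i}\big||p_k|-|\bar p(x_i)|\big|+\frac C{\gamma_k}.$$
Since $\iota(\theta\varepsilon_k)\to0$, this implies $\int_{B^i}|p_k-\bar p|^2\ge c\,\varepsilon_k^d$ for large $k$. By (6.8), $n\le C\varepsilon_k^{2-d}$, with $C$ independent of $R$.

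*Proof of (6.9).* Take $0\le\zeta_0\in C_c^\infty(B_2)$ with $\zeta_0=1$ on $B_1$, and let $\zeta=\sum_i\zeta_0((\cdot-x_i)/\rho)$. Then $\zeta\ge1$ on $E_k$. By bounded overlap, $\|\Delta\zeta\|_{L^2}^2\le Cn\rho^{d-4}\le CR^{d-4}\varepsilon_k^{-2}$. Using (6.4), (6.8) and (6.10), we find
$$\int_{E_k}|\mu_k|\le\int\big(|p_k|-|\bar p|\big)\Delta\zeta+\int\zeta\,d\sigma\le CR^{(d-4)/2}+CR^{d-2}\big(\iota(4\rho)+\rho^2\big).$$
Let $k\to\infty$ and then $R\to\infty$. As $d\le3$, this proves (6.9). □

*Proof of Theorem 6.2.*

*Limit of the estimator.* Along a further subsequence, $t_k\mu_k$ converges weakly to a measure $\nu$ with $|\nu|\le\pi$. By (6.3), $\gamma_k\eta_{\gamma_k}\to\nu(\Omega)$, and $\nu(\mathcal G)=\mathcal C$ by Lemma 6.3. Since $\Omega\setminus\mathcal G=\Lambda_0\cup\Sigma$, it remains to show that $\pi(\Lambda_0)=\pi(\Sigma)=0$.

Let $\xi\in\Lambda_0$ with $\bar p(\xi)\ge0$. For $x_k\to\xi$, (6.5) gives
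$$\limsup_k\big(-f_k(x_k)\big)\le\bar p(\xi)/\alpha-f_d(\xi)=-f(\xi)\le0.$$
By Lemma 4.3, for each $\delta>0$ there is a neighborhood of $\xi$ on which $t_k\le\delta$ for large $k$. Every compact set of such points therefore has $\pi$-measure at most $\delta\sup_k\|\mu_k\|_{L^1}$, hence zero. The remaining points of $\Lambda_0$ have capacity zero by (6.2). So $\pi(\Lambda_0)=0$.

Under (a), $\pi(\Sigma)=0$ is immediate. Under (b), it follows from Lemma 6.4. As the sequence $\gamma_k$ was arbitrary, $\gamma\eta_\gamma\to\mathcal C$.

*Limit of the error.* As in [9, 17], we use the value function $\mathcal V(\gamma)=F_\gamma(q_\gamma)$. We have $\mathcal V(s)\le F_s(q_\gamma)$, with equality at $s=\gamma$. By Lemmas 3.1 and 6.1, $|\partial_sF_s(q_\gamma)|\le C/s^2$ for large $s$ and $\gamma$. Hence $\mathcal V$ is Lipschitz for large $\gamma$. At each point of differentiability, (3.1) and (6.1) give
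$$\mathcal V'(\gamma)=\partial_sF_s(q_\gamma)\big|_{s=\gamma}=\frac1{\gamma^2}\int\nabla j(u_\gamma)\,v_\gamma=\frac1{\gamma^2}\int t_\gamma\mu_\gamma=\frac{\eta_\gamma}\gamma.$$
Since $\mathcal V(\gamma)\to F(\bar q)$, we conclude that
$$F(\bar q)-\mathcal V(\gamma)=\int_\gamma^\infty\frac{\mathcal C+o(1)}{s^2}\,ds=\frac{\mathcal C}\gamma+o\Big(\frac1\gamma\Big).\qquad\square$$

## 7. Examples.

In the first two examples, $\Omega=(-1,1)$ and $\beta\in C^1$.

**7.1. Bounded data do not suffice in Theorem 5.1.** For $N>1$, let $a_N(x)=1$ if $\lfloor\log_N|x|\rfloor$ is even, and $a_N(x)=2$ otherwise. Let $y\in C^1$ vanish for $x\le0$ and satisfy $y''=a_N$ for $x>0$. With $q=-a_N$ and $\psi=-y(1)(1+x)/2$, the function $u=y+\psi$ solves (2.1).

Choose $\gamma_n^{-1/2}=N^{-n+1/2}$, $n\ge1$. After rescaling by $\gamma_n^{-1/2}$, the coefficient is constant on $N^{-1/2}<|x|<N^{1/2}$. Its value $a^{(n)}$ alternates between $1$ and $2$. Let $N\to\infty$, with $n$ varying arbitrarily but of fixed parity. The rescaled coefficients converge in $L^1_{\rm loc}$, and the rescaled gaps converge to a half-space solution. The proof of Proposition 4.4 then gives $w_{\gamma_n}=\kappa(a^{(n)})+o(1)$ at the point where $\gamma_ny=M$. To the right of this point, $w_{\gamma_n}$ is affine. So $w_{\gamma_n}(\frac12)=\frac12\kappa(a^{(n)})+o(1)$ as $N\to\infty$, uniformly in $n$.

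Fix a large $N$. Since $\kappa(1)<\kappa(2)$, the value $w_\gamma(\frac12)$ changes by a fixed amount on each interval $[\gamma_n,N^2\gamma_n]$, and it has no limit. Moreover, $\gamma\partial_\gamma w_\gamma=w_\gamma-v_\gamma$, so $(w_\gamma-v_\gamma)(\frac12)$ does not tend to zero. Both the expansion and the exactness of the extrapolation fail.

**7.2. Formula (6.6) needs a condition on the singular set.** Let $\psi=-\frac12$, $j(u)=\int u$, $\alpha=1$, $\bar p=\frac12|x|(1-|x|)$ and $q_d=\bar p-1$. The control $\bar q=-1$ gives $y=x^2/2$. If $\tilde u=\tilde y+\psi\in H_0^1(\Omega)$ solves $-\tilde u''=q+\tilde\lambda$, then $1=-\bar p''+\delta_0$ yields
$$J(q,\tilde u)-F(\bar q)=\tfrac12\|q-\bar q\|_{L^2}^2+\int\bar p\,\tilde\lambda+\tilde y(0).\tag{7.1}$$
Thus $\bar q$ is the global minimizer, and quadratic growth holds. Here $\Lambda=\Sigma=\{0\}$, $\bar p(0)=0$ and $\mathcal C=0$.

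Put $t=b(\frac18)$. For $h\ge0$, let $\tilde y$ be the even solution of
$$\tilde y''=1+h-\tilde\lambda,\qquad\tilde\lambda=\beta(-\gamma\tilde y),\qquad\tilde y(0)=-t/\gamma.$$
Then $\tilde\lambda\le\frac18$ and $\tilde y''\ge\frac12$, so $\tilde\lambda$ is supported in $|x|\le\ell=2\sqrt{t/\gamma}$. We have
$$\tilde y(1)=\frac{1+h}2-\frac t\gamma-\int_0^1(1-x)\tilde\lambda\,dx.$$
By continuity, $\tilde y(1)=\frac12$ for some $h\in[0,2t/\gamma+\ell/4]$. For this $h$, we have $\tilde u=S_\gamma(\bar q-h)$, and (7.1) gives
$$F_\gamma(\bar q-h)-F(\bar q)\le h^2+\frac{\ell^2}{16}-\frac t\gamma\le-\frac t{2\gamma}+o\Big(\frac1\gamma\Big).$$
Hence $\liminf\gamma(F(\bar q)-\mathcal V(\gamma))\ge t/2>\mathcal C$. A fixed load produces no first-order penetration at this singular point, but the optimizer creates one by a change of order $\gamma^{-1/2}$ in the control.

**7.3. Comparison with published computations.** In the first example of [10], we have $\beta(t)=(t^+)^3$, $\bar p=0$ and $\bar\mu=(\varphi-\frac14)1_{\Omega_1}dx$. Here $\varphi=\sin(\pi x_1)\sin(\pi x_2)$, and $\Omega_1=(\frac38,\frac58)^2$ lies in the contact set. Formula (6.6) gives
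$$\mathcal C=\int_{\Omega_1}(2\pi^2\varphi)^{1/3}\big(\varphi-\tfrac14\big)\,dx\approx0.1162,\qquad\mathcal C/J(\bar q,\bar u)\approx7.58.$$
For $\alpha=1$ and $\gamma=10^4,10^5,10^6,10^7$, Table 6.3 of [10] reports the relative errors $7.58/\gamma$. This is only a consistency check, since we have not verified (a) or (b) for this example.

## 8. Conclusions.

For the obstacle problem for the Laplacian with bounded continuous $q+\Delta\psi$, the penalization error has the leading term (5.1), whatever the free boundary looks like. For $C^1$ penalties, the path derivative recovers this term. For the control problem, the estimator of [10] can be evaluated without any path derivative, and it is correct up to $o(1/\gamma)$ under Assumption 1 and either (a) or (b).

Some questions remain open. If $\mathcal C=0$, Theorem 6.2 makes no statement about the effectivity index. If (a) and (b) both fail, formula (6.6) can be wrong, and we do not know whether $\eta_\gamma$ still agrees with the error up to $o(1/\gamma)$. Finally, we have not treated variable coefficients or the discretization error.

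## REFERENCES

[1] A. ALPHONSE AND G. WACHSMUTH, Subdifferentials and penalty approximations of the obstacle problem, SIAM J. Optim., 35 (2025), pp. 2017–2039.

[2] I. BLANK, Sharp results for the regularity and stability of the free boundary in the obstacle problem, Indiana Univ. Math. J., 50 (2001), pp. 1077–1112.

[3] L. A. CAFFARELLI, The obstacle problem revisited, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[4] P. DUPUIS AND H. WANG, Optimal stopping with random intervention times, Adv. Appl. Probab., 34 (2002), pp. 141–157.

[5] D. A. FRENCH, S. LARSSON, AND R. H. NOCHETTO, Pointwise a posteriori error analysis for an adaptive penalty finite element method for the obstacle problem, Comput. Methods Appl. Math., 1 (2001), pp. 18–39.

[6] D. HAFEMEYER, C. KAHLE, AND J. PFEFFERER, Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem, arXiv:1811.09260.

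[7] S. D. HOWISON, C. REISINGER, AND J. H. WITTE, The effect of non-smooth payoffs on the penalty approximation of American options, SIAM J. Financial Math., 4 (2013), pp. 539–574.

[8] D. KINDERLEHRER AND G. STAMPACCHIA, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

[9] K. KUNISCH AND D. WACHSMUTH, Path-following for optimal control of stationary variational inequalities, Comput. Optim. Appl., 51 (2012), pp. 1345–1373.

[10] C. MEYER, A. RADEMACHER, AND W. WOLLNER, Adaptive optimal control of the obstacle problem, Preprint 2015-05, UA Ruhr Zentrum für partielle Differentialgleichungen, 2015.

[11] C. MEYER AND O. THOMA, A priori finite element error analysis for optimal control of the obstacle problem, SIAM J. Numer. Anal., 51 (2013), pp. 605–628.

[12] F. MIGNOT, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal., 22 (1976), pp. 130–185.

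[13] F. MIGNOT AND J.-P. PUEL, Optimal control in some variational inequalities, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[14] R. H. NOCHETTO, Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries, Numer. Math., 54 (1988), pp. 243–255.

[15] A. PETROSYAN, H. SHAHGHOLIAN, AND N. URALTSEVA, Regularity of Free Boundaries in Obstacle-Type Problems, Grad. Stud. Math. 136, AMS, Providence, 2012.

[16] D. G. SCHAEFFER, Some examples of singularities in a free boundary, Ann. Scuola Norm. Sup. Pisa Cl. Sci., 4 (1977), pp. 133–144.

[17] A. SCHIELA AND D. WACHSMUTH, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 771–787.

[18] G. S. WEISS, A homogeneity improvement approach to the obstacle problem, Invent. Math., 138 (1999), pp. 23–50.

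## Appendix A. Proof of Lemma 4.1.

Put $a=-f(\xi)$. By (4.1), fact (F1) applies to all rescalings of $\hat y_k$ that are bounded at the origin, have centers tending to $\xi$, and have radii tending to zero. We pass to subsequences without further mention.

*Step 1: the $x_k$ are free boundary points.* Since $\xi$ is regular, $\mathcal E(y,\xi,s_j)\to e_0$ for some $s_j\to0$. For fixed $j$, we have $\mathcal E(\hat y_k,x_k,s_j)\to\mathcal E(y,\xi,s_j)$. A diagonal choice gives $R_k\to0$ with
$$\rho_k/R_k\to0,\qquad\mathcal E(\hat y_k,x_k,R_k)\to e_0.$$
Let $Y$ be the limit of $(\hat y_k)_{x_k,\rho_k}$, and suppose that it is not a half-space solution. By (F2), $\mathcal E(Y,0,R)>\frac32e_0$ for some $R$. For large $k$, there is therefore a largest $\ell_k\in[R\rho_k,R_k]$ with $\mathcal E(\hat y_k,x_k,\ell_k)=\frac32e_0$. The rescalings at radius $\ell_k$ converge to a global solution $Z$ with $0\in\partial\{Z>0\}$ and $\mathcal E(Z,0,1)=\frac32e_0$.

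If $R_k/\ell_k\to T\in[1,\infty)$, then $\mathcal E(Z,0,T)=e_0$, which contradicts monotonicity. If $R_k/\ell_k\to\infty$, the maximality of $\ell_k$ gives $\mathcal E(Z,0,\rho)\le\frac32e_0$ for all $\rho\ge1$. The limit at infinity is then $\frac32e_0$, which contradicts (F2). So $Y$ is a half-space solution.

*Step 2: general $x_k$.* Let $d_k$ be the distance from $x_k$ to the free boundary of $\hat y_k$. Then $d_k\to0$. Otherwise $\hat y_k$ would be identically zero, or positive, in a fixed ball around $\xi$. In the limit, $y=0$ or $\Delta y=-f$ in that ball, and no blow-up at $\xi$ could be a half-space solution.

Let $\xi_k$ be a free boundary point nearest to $x_k$. If $d_k/\rho_k$ is bounded, Step 1 with centers $\xi_k$ shows that the limit is a translate of a half-space solution.

Suppose that $d_k/\rho_k\to\infty$. If $\hat y_k(x_k)=0$, then $\hat y_k=0$ in $B_{d_k}(x_k)$, and the limit is zero. If $\hat y_k(x_k)>0$, then $\hat y_k>0$ in that ball. By Step 1, $(\hat y_k)_{\xi_k,d_k}$ converges to a half-space solution $H$. With $z=\lim(x_k-\xi_k)/d_k$, we get $\Delta H=a$ in $B_1(z)$ and hence $H(z)>0$. But $H(z)=\lim\hat y_k(x_k)/d_k^2=0$, so this case does not occur. □
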